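# A short proof of the asymptotic equivalence of random design regression and the infinite dimensional location problem over Sobolev balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonparametric regression with Gaussian errors and random predictors whose density is known, bounded, and bounded away from zero. We give a short proof of its asymptotic equivalence to a Gaussian infinite dimensional location problem over Sobolev balls of smoothness $\alpha$. We need $\alpha>1/2$ for uniformly bounded bases and for bounded, compactly supported wavelets, and $\alpha>1$ for bases satisfying only $|\varphi_j|\le C\sqrt j$. One explicit matrix gives the mappings in both directions. The proof consists of a matrix identity and a variance calculation.

This yields the reduction in the main theorem of Brown and Zhao under weaker hypotheses. It also extends to their setting of an unknown Hölder design density. Their theorem further asserts that the reduction can be made from $m$ bin averages alone. We prove that assertion under their hypotheses when $m=o(n^{2/3})$, and show that it is false in the generality stated.

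Key words: Random design; Le Cam equivalence; Orthogonal series; Householder reflection.

## 1 Introduction

Procedures for nonparametric regression are often designed in a Gaussian sequence model, where the calculations are easier. An asymptotic equivalence mapping carries every such procedure back to the regression problem, with the same asymptotic risk under bounded losses. Brown and Low (1996) constructed such mappings for regular fixed designs. Random designs are harder, because in high dimension the empirical Gram matrix of the basis is far from its expectation.

The main theorem of Brown and Zhao [3, Theorem 5.1], referred to below as BZ, treats this case. It concludes that the regression data can be converted, with vanishing total variation error, into the first $m$ coordinates of the location problem. Our Theorem 4.1 proves this for every basis, smoothness, design density and $m$ that they allow. It also produces the remaining coordinates and the converse mapping. It requires no smoothness of the design density, and for wavelets it needs only $\alpha>1/2$ where BZ need $\alpha>1$.

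The mapping has three steps:

(i) Append $m$ independent standard normal variables to the $n$ responses.

(ii) Multiply by the matrix $Q$ in (9). This moves the signal from the first $n$ coordinates to the last $m$, and leaves the noise nearly white.

(iii) Keep the last $m$ coordinates, continue them with pure noise, and make a fixed change of basis.

The converse uses $Q^{-1}$. The proof is complete at the end of Section 4. Section 5 treats an unknown design density that can be estimated well enough in supremum norm.

Our mapping is not the one in BZ, and a change is unavoidable. Their statement passes through bin averages and discards the bin counts, and in that form it is false for some of the permitted $m$. Section 6 gives counterexamples, and also establishes their mapping when $m=o(n^{2/3})$. The main proof does not use those results.

The equivalence itself is known in several settings. Brown, Cai, Low and Zhang (2002) obtained it under sharp smoothness conditions by a multiresolution construction specific to the Haar system. The work closest to ours is Reiß (2008), for uniform designs and the Fourier basis. He orthonormalizes the basis in the empirical inner product, and controls the resulting random triangular matrix through special properties of the Fourier system. Kroll (2025) carries out that program on spheres. Jirak, Meister and Rohde (2026) treat additive models with nonsmooth design densities. They use sample splitting and pilot estimators, and need more smoothness of the regression function.

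We take two ideas from this literature. One is to let low frequencies perturb the covariance and high frequencies perturb the mean, as in Brown, Cai, Low and Zhang and in Reiß. The other is Reiß's observation that a triangular transformation exploits the decay of the coefficients. The algebraic form of $Q$ comes from numerical linear algebra; see Remark 3.1.

The simplification is to split the centered Gram matrix into a *sum* of triangular parts, in place of factoring the Gram matrix into a product. The error is then bounded by the norms of two quantities that are linear in the empirical distribution, so only their variances are needed. The proof uses no eigenvalue estimate for the random Gram matrix, which may even be singular. It also needs no exponential inequality, pilot estimator or symmetry of the basis.

## 2 Nonparametric formulations

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the norm of $L_2[0,1]$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. We write $\mathrm{TV}$ for the total variation distance between two laws, or between the laws of two random elements.

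### 2.1 Nonparametric regression

The data are $(X,Y)=(X_i,Y_i)_{i\le n}$, where
$$Y_i=f(X_i)+\epsilon_i. \tag{1}$$
The $\epsilon_i$ are standard normal, the $X_i$ have distribution $H$ on $[0,1]$, and all of these are independent. The density $h$ of $H$ satisfies
$$0<a\le h\le b<\infty. \tag{2}$$

### 2.2 The location problem

Let $\{\varphi_j\}$ be an orthonormal basis of $L_2[0,1]$, and put $\theta_j=\int f\varphi_j$. One observes a Gaussian sequence $\mathbf Z=(Z_1,Z_2,\dots)$ with
$$EZ_j=\theta_j,\qquad \operatorname{cov}(Z_j,Z_k)=M_{jk}/n,\qquad M_{jk}=\int\varphi_j\varphi_k/h. \tag{3}$$
Thus $Z_j=\int\varphi_j\,dZ$, where $dZ=f\,dt+(nh)^{-1/2}d\beta$ and $\beta$ is a Brownian motion. A superscript $(m)$ denotes restriction to the first $m$ coordinates.

It is convenient to have independent coordinates. Let $\{\psi_j\}$ be the nonrandom basis obtained by orthonormalizing $\varphi_1,\varphi_2,\dots$ successively in $L_2(H)$. The variables $z_j=\sqrt n\int\psi_jh\,dZ$ are independent $N(\sqrt n\int f\psi_jh,\,1)$, and
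$$z_j=\sqrt n\sum_kZ_k\int\varphi_k\psi_jh,\qquad Z_k=\frac1{\sqrt n}\sum_jz_j\int\psi_j\varphi_k. \tag{4}$$
The series converge in mean square. The laws for different $f$ are mutually absolutely continuous, so the sums have versions that do not depend on $f$. Observing $\mathbf Z$ is therefore the same as observing $\mathbf z$. For uniform $H$, simply $\mathbf z=\sqrt n\,\mathbf Z$.

### 2.3 Sobolev balls and bases

The parameter space is contained in $S_\alpha(B)=\{f:\sum j^{2\alpha}\theta_j^2\le B\}$. About the basis we assume only that, for some $K$ and some $r\ge1$,
$$\sum_{j\le k}\varphi_j^2(x)\le Kk^r\qquad\text{for all }k,\ x. \tag{5}$$

Uniformly bounded bases (Assumption B of BZ) satisfy (5) with $r=1$. Bases with $|\varphi_j|\le C\sqrt j$, the other case in BZ, satisfy it with $r=2$. Bounded, compactly supported wavelets, listed by resolution, satisfy it with $r=1$. Indeed, at resolution $l$ a bounded number of them are nonzero at $x$, and each has square $O(2^l)$.

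The symbol $\lesssim$ hides constants that depend only on $a,b,\alpha,B,K,r$.

## 3 Equivalence for Gaussian experiments

### 3.1 Two standard inequalities

Pinsker's inequality states that $\mathrm{TV}^2\le \mathrm{KL}/2$, where KL is the Kullback–Leibler divergence. In either problem of Section 2, the divergence between the laws under $f$ and $g$ is $\frac n2\int(f-g)^2h$. Hence
$$\mathrm{TV}(\text{law under }f,\ \text{law under }g)\le\tfrac12\sqrt{nb}\,\|f-g\|. \tag{6}$$

Let $F$ be symmetric with eigenvalues $u_i\in[-\frac12,\frac12]$. The divergence of $N(\mu+v,I+F)$ from $N(\mu,I)$ is $\frac12|v|^2+\frac12\sum(u_i-\log(1+u_i))$. This is at most $\frac12(|v|^2+\|F\|_F^2)$, so
$$\mathrm{TV}\big(N(\mu+v,I+F),\,N(\mu,I)\big)\le\tfrac12\big(|v|+\|F\|_F\big). \tag{7}$$

### 3.2 Moving the signal between two linear models

Let $S$ be an $n\times m$ matrix, and let $T$ be an $m\times m$ matrix with $T'T\ge\kappa I$, $\kappa>0$. Take any decomposition
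$$S'S-T'T=U+U'+R, \tag{8}$$
and define
$$W=\begin{pmatrix}S\\-T\end{pmatrix},\qquad C=S'S-U,\qquad Q=I-WC^{-1}W'. \tag{9}$$
If $\|R\|_F>\kappa/32$, put $Q=I$ instead.

**Lemma 3.1** *The matrix $Q$ is well defined and invertible. For $\theta\in\mathbb R^m$, let $\zeta_1$ and $\zeta_2$ be Gaussian vectors in $\mathbb R^{n+m}$ with identity covariance and means $(S\theta,0)$ and $(0,T\theta)$. Then*
$$\mathrm{TV}(Q\zeta_1,\zeta_2)=\mathrm{TV}(\zeta_1,Q^{-1}\zeta_2)\le\frac{2|U\theta|}{\sqrt\kappa}+\frac{32\|R\|_F}{\kappa}. \tag{10}$$

**Proof:** We may assume $\|R\|_F\le\kappa/32$, since otherwise the bound exceeds 1. By (8),
$$C+C'=W'W+R. \tag{11}$$
For every $x$ we have $|x|\le|Wx|/\sqrt\kappa$, and so
$$|Wx|^2=2x'Cx-x'Rx\le\frac{2}{\sqrt\kappa}|Wx|\,|Cx|+\frac12|Wx|^2 .$$
Thus $\sqrt\kappa\,|x|\le|Wx|\le4|Cx|/\sqrt\kappa$. It follows that $C$ is invertible and that $P=WC^{-1}$ satisfies $\|P\|_{op}\le4/\sqrt\kappa$.

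Since $S'S=C+U$, the mean of $Q\zeta_1$ is
$$\binom{S\theta}{0}-P(C+U)\theta=\binom{0}{T\theta}-PU\theta .$$
Since $W=PC$, its covariance is, by (11),
$$QQ'=I-P(C+C'-W'W)P'=I-PRP'.$$
Here $\|PRP'\|_F\le16\|R\|_F/\kappa\le\frac12$. So $Q$ is invertible, and (7) gives the inequality in (10). The equality holds because bijections preserve total variation. $\square$

**Remark 3.1:** When $R=0$ and $C$ is triangular, (9) is the known compact formula for a product of Householder reflections; see Joffrain et al. (2006). If also $T=I$ and $S$ has unit columns, it is essentially the augmented orthogonal matrix of Paige (2009), which goes back to an observation of Sheffield.

## 4 Construction and main theorem, known $H$

### 4.1 The mappings

Fix an integer $m\ge n^{1/(2\alpha)}$; it may exceed $n$. Write $\Phi=(\varphi_1,\dots,\varphi_m)'$ and set
$$S_{ik}=\varphi_k(X_i),\qquad T_{jk}=\sqrt n\int\psi_j\varphi_kh\qquad(i\le n;\ j,k\le m).$$
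Then $T'T=n\int\Phi\Phi'h$, so we may take $\kappa=na$. The matrix
$$D=S'S-T'T=\sum_{i=1}^n\big\{\Phi(X_i)\Phi(X_i)'-E\,\Phi(X_i)\Phi(X_i)'\big\}$$
is a sum of independent centered terms.

Let $d=\lceil n^{1/(2\alpha+1)}\rceil$, so that $d\le m$. Divide the indices $1,\dots,m$ into blocks. Block $0$ consists of $j\le d$, and block $l\ge1$ consists of $2^{l-1}d<j\le2^ld$. Partition $D$ accordingly.

Let $R$ retain the $(0,0)$ block of $D$. Let $U$ retain the blocks above the diagonal and one half of each diagonal block other than $(0,0)$. All other entries of $R$ and $U$ are zero. Then (8) holds, and (9) defines a matrix $Q=Q(X)$ that does not depend on $f$.

*From regression to location.* Draw $\xi\sim N(0,I_m)$. Let $z^*_1,\dots,z^*_m$ be the last $m$ coordinates of $Q(X)\binom Y\xi$. Let $z_j^*$, $j>m$, be fresh independent standard normal variables. Convert $\mathbf z^*$ to $\mathbf Z^*$ by (4).

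*From location to regression.* Draw a sample $X^*$ of size $n$ from $H$, and draw $\eta\sim N(0,I_n)$. Let $Y^*$ be the first $n$ coordinates of $Q(X^*)^{-1}\binom{\eta}{\mathbf z^{(m)}}$.

### 4.2 Main theorem

**Theorem 4.1** *Assume that $H$ is known, that (2) and (5) hold, and that $\alpha>r/2$ and $m\ge n^{1/(2\alpha)}$. Then, for all $f\in S_\alpha(B)$,*
$$\mathrm{TV}(\mathbf Z^*,\mathbf Z)+\mathrm{TV}\big((X^*,Y^*),(X,Y)\big)\lesssim n^{-\frac{2\alpha-r}{4\alpha+2}}+\sqrt n\,m^{-\alpha}. \tag{12}$$
*The right side tends to zero whenever $m/n^{1/(2\alpha)}\to\infty$. In particular, the two problems are asymptotically equivalent.*

**Remark 4.1:** The cases $r=1$, $\alpha>1/2$ and $r=2$, $\alpha>1$ contain the two cases of Theorem 5.1 of BZ. Their target $\mathbf Z^{(m)}$ is obtained by dropping coordinates of $\mathbf Z^*$. The second mapping gives their converse (55). For $r=1$ and $m=n$, the rate is the one Reiß (2008) obtained for the Fourier basis and uniform design.

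**Proof of Theorem 4.1:** Put $\theta=(\theta_1,\dots,\theta_m)'$. By (6), replacing $f$ by $\theta'\Phi$ changes the law in either problem by $\lesssim\sqrt n\,m^{-\alpha}$. Randomized mappings do not increase total variation, so we may assume $f=\theta'\Phi$.

The $z_j$ with $j>m$ are now pure noise. Given the design, $(Y,\xi)$ and $(\eta,\mathbf z^{(m)})$ have the laws of $\zeta_1$ and $\zeta_2$ in Lemma 3.1. Averaging over the design shows that each distance in (12) is at most
$$\frac{2E|U\theta|}{\sqrt{na}}+\frac{32E\|R\|_F}{na}. \tag{13}$$

Bound the variance of each summand of $D_{jk}$ by its second moment. By (5),
$$E\|R\|_F^2\le nb\int\Big(\sum_{j\le d}\varphi_j^2\Big)^2\le nbKd^{\,r+1}.$$

For $j$ in block $l$ we have
$$(U\theta)_j=\sum_{i=1}^n\big\{(\varphi_jg_l)(X_i)-E(\varphi_jg_l)(X_i)\big\}.$$
Here $g_l$ is the sum of $\theta_k\varphi_k$ over the blocks after $l$, plus half of the sum over block $l$ if $l\ge1$. It involves only indices $k>2^{l-1}d$, so
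$$\|g_l\|^2\le B(2^{l-1}d)^{-2\alpha}. \tag{14}$$
Using (5) again, and $2\alpha>r$,
$$E|U\theta|^2\le nb\sum_{l\ge0}\int g_l^2\sum_{j\le2^ld}\varphi_j^2\lesssim n\sum_{l\ge0}(2^ld)^{r-2\alpha}\lesssim nd^{\,r-2\alpha}.$$

Hence the square of (13) is $\lesssim d^{\,r-2\alpha}+d^{\,r+1}/n\lesssim n^{-(2\alpha-r)/(2\alpha+1)}$. $\square$

## 5 Main theorem, unknown $H$

Lemma 3.1 holds for each fixed design. We may therefore estimate $h$ from the same predictors, without splitting the sample.

**Theorem 5.1** *Assume (5), $\alpha>r/2$ and $m/n^{1/(2\alpha)}\to\infty$. Let $\mathscr H$ be a class of densities satisfying (2). Let $\hat h$ be an estimate based on $X$, with values in $[a,b]$, and put $\rho=\sup|\hat h-h|$. Suppose $m\rho^2\to0$ in probability, uniformly over $\mathscr H$. If $\mathbf Z^*$ is computed with $\hat h$ in place of $h$, then*
$$\mathrm{TV}(\mathbf Z^{*(m)},\mathbf Z^{(m)})\to0$$
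*uniformly over $f\in S_\alpha(B)$ and $h\in\mathscr H$.*

**Remark 5.1:** Over a Hölder ball of smoothness $\gamma$, the standard rate $\rho^2=O_p((\log n/n)^{2\gamma/(2\gamma+1)})$ is attainable uniformly. For example, project the empirical measure onto piecewise polynomials of degree less than $\gamma$ on $k\asymp(n/\log n)^{1/(2\gamma+1)}$ equal intervals, and clip to $[a,b]$. The bias is $O(k^{-\gamma})$. Bernstein's inequality and a union bound give a random error $O_p(\sqrt{k\log n/n})$. Thus the theorem applies when $m=O(n^{2\gamma/(2\gamma+1)-\epsilon})$ for some $\epsilon>0$, which is the condition in Theorem 5.3 of BZ.

**Proof:** Again assume $f=\theta'\Phi$. Using $\hat h$ adds $n\int\Phi\Phi'(h-\hat h)$ to $D$. By Bessel's inequality in each column, this changes $R$ by at most $n\rho\sqrt d$ in Frobenius norm. By Bessel's inequality in each block and (14), it changes $U\theta$ by at most
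$$n\rho\Big(\sum_l\|g_l\|^2\Big)^{1/2}\lesssim n\rho\, d^{-\alpha}.$$
So the bound (10) increases by $\lesssim\rho\sqrt d\le\rho\sqrt m$.

Given $X$, the law of $\mathbf Z^{*(m)}$ is therefore within $o_p(1)$ of $N(\theta,\hat M/n)$, where $\hat M=\int\Phi\Phi'/\hat h$. Bessel's inequality also gives $\|\hat M-M^{(m)}\|_F\le\rho\sqrt m/a^2$, and $M^{(m)}\ge I/b$. By (7) we may replace $\hat M$ by $M^{(m)}$ at a further cost $o_p(1)$. All these bounds are uniform, and total variation is at most 1. Averaging over $X$ completes the proof. $\square$

## 6 The binned mapping

We now examine the particular mapping in BZ. Divide $[0,1]$ into $m$ equal bins, with counts $N_k$ and response averages $\bar Y_k$. Any convention may be used for empty bins. For a function $g$, let $\bar g$ be its binwise average, with value $\bar g_k$ on bin $k$. Put
$$\tilde{\mathbf Z}=\frac1m\sum_k\bar Y_k\bar\Phi_k,\qquad A=\int(\Phi-\bar\Phi)(\Phi-\bar\Phi)'/h,$$
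and let $V\sim N(0,A/n)$ be independent of the data.

Besides (2) and $\mathscr F\subset S_\alpha(B)$, the hypotheses of BZ are
$$m/n^{1/(2\alpha)}\to\infty,\qquad\sup_{f\in\mathscr F}n\|f-\bar f\|^2\to0,\qquad n\|h-\bar h\|^2=O(1), \tag{15}$$
together with one of the following, for some $\epsilon>0$:

- the basis is uniformly bounded, $\alpha>1/2$, and $m=o(n^{1-\epsilon})$;
- $|\varphi_j|\le C\sqrt j$, $\alpha>1$, and $m=o(n^{1/2-\epsilon})$.

Their display (34) asserts that some randomized function of $\tilde{\mathbf Z}$ approximates $\mathbf Z^{(m)}$. Their display (35) specifies this as
$$\sup_{f\in\mathscr F}\mathrm{TV}(\tilde{\mathbf Z}+V,\mathbf Z^{(m)})\to0. \tag{16}$$

**Proposition 6.1** *Under the hypotheses of BZ, (16) holds if $m=o(n^{2/3})$. This includes the whole of their second case.*

**Proposition 6.2** *Take the cosine basis and $h\equiv1$, and let $0\in\mathscr F$. If $m/n^{2/3}\to\infty$ and $m=o(n^{1-\epsilon})$, then (16) fails. For $1/2<\alpha\le3/4$ this covers every $m$ that BZ allow.*

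**Proposition 6.3** *Take the Walsh basis, $h\equiv1$ and $\mathscr F=S_\alpha(B)$, with any $\alpha>1/2$ and $B>0$. There is a sequence $m$ satisfying the hypotheses of BZ for which no randomized function of the bin averages approximates $\mathbf Z^{(m)}$ in total variation uniformly over $\mathscr F$.*

**Remark 6.1:** The gap in BZ lies between their (49) and (50). There, a bound obtained for a fixed vector is applied to the eigenvectors of a random matrix.

**Remark 6.2:** Keeping the counts repairs their (34) for every $m$ they allow. By (6) and (15), $f$ may be replaced by $\bar f$. Then $(N_k,\bar Y_k)_{k\le m}$ is sufficient, so the data can be regenerated from it and Theorem 4.1 applies. We do not determine exactly which sequences $m$ permit the counts to be discarded.

## 7 Proofs for Section 6

Write $\lambda=n/m$ and $\lambda_k=EN_k=\lambda\bar h_k$. In all three proofs $\lambda$ exceeds a positive power of $n$. By Chernoff's bound, with probability tending to one,
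$$\tfrac23\lambda_k\le N_k\le2\lambda_k\quad\text{for all }k. \tag{17}$$
The same holds for Poisson counts with these means.

**Proof of Proposition 6.1:** By (6), replace $f$ by $\bar f$ in both problems. On (17), we can write $\bar Y_k=\bar f_k+u_k/\sqrt{\lambda_k}$ with $u_k=e_k\sqrt{\lambda_k/N_k}$. The $e_k$ are independent standard normal variables, independent of the counts. We first show that $\mathrm{TV}(u,N(0,I))\to0$.

Extend $X$ to an infinite sample. Let $N_k^*$ be the counts of its first $\nu$ points, where $\nu$ is an independent Poisson($n$) variable. The $N_k^*$ are independent Poisson($\lambda_k$). Given $\nu$, the variable $|N_k^*-N_k|$ is binomial with parameters $|\nu-n|$ and $\lambda_k/n$. Hence $\sum_kE(N_k^*-N_k)^2=O(\sqrt n+\lambda)$, and
$$\sum_k(N_k^*/N_k-1)^2=O_p\big((\sqrt n+\lambda)/\lambda^2\big)=o_p(1).$$
By (7), applied given the counts, we may replace the $u_k$ by the independent variables $e_k\sqrt{1+v_k}$. Here $v_k=\lambda_k/N_k^*-1$ if this lies in $[-\frac12,\frac12]$, and $v_k=0$ otherwise.

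With $\delta=N_k^*/\lambda_k-1$, we have $|v_k+\delta|\le3\delta^2$ and $|v_k|\le2|\delta|$. So $Ev_k$ and $Ev_k^2$ are $O(1/\lambda)$. Let $\tilde v_k$ be an independent copy of $v_k$. A Gaussian integral shows that the $\chi^2$ divergence of $e_k\sqrt{1+v_k}$ from $N(0,1)$ is
$$E(1-v_k\tilde v_k)^{-1/2}-1\le\tfrac12(Ev_k)^2+(Ev_k^2)^2=O(\lambda^{-2}).$$
Since $\mathrm{KL}\le\chi^2$, the divergence of the product is $O(m/\lambda^2)=O(m^3/n^2)\to0$. This proves the claim about $u$.

Consequently $\tilde{\mathbf Z}+V$ is within $o(1)$ of $N(\int\Phi\bar f,(\Gamma+A)/n)$, where $\Gamma=\int\bar\Phi\bar\Phi'/\bar h$. The mean is the required one, and
$$\Gamma+A-M^{(m)}=\int\big\{(\Phi-\bar\Phi)(\Phi-\bar\Phi)'-\Phi\Phi'\big\}\Big(\frac1h-\frac1{\bar h}\Big).$$
The components of $\Phi$, and those of $\Phi-\bar\Phi$, satisfy Bessel's inequality and have sum of squares at most $4Km^r$. The squared Frobenius norm of the last display is therefore $O(m^r\|h-\bar h\|^2)=O(m^r/n)$. This tends to zero in both cases of BZ. Since $M^{(m)}\ge I/b$, (7) gives (16). $\square$

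The other expressions for $A$ in displays (36) and (37) of BZ agree with ours when $h$ is replaced by $\bar h$. The same estimate therefore covers them whenever they are positive semidefinite.

**Proof of Proposition 6.2:** Take $f=0$. Put $c_k=|\bar\Phi_k|^2/m$, which is at most 1 by Bessel's inequality. Poincaré's inequality on each bin gives $\|\varphi_j-\bar\varphi_j\|^2\le(j-1)^2/m^2$. Hence $\sum c_k=m-\operatorname{tr}A\ge2m/3$.

Given counts satisfying (17), the vector $\sqrt n(\tilde{\mathbf Z}+V)$ is centered Gaussian with covariance
$$I+\frac1m\sum_k(\lambda/N_k-1)\bar\Phi_k\bar\Phi_k'\le\tfrac32I.$$
Put $\delta_k=N_k/\lambda-1$. On (17), $\lambda/N_k-1\ge-\delta_k+\delta_k^2/2$. Also, $\sum c_k\delta_k$ has mean zero and variance at most $m/\lambda$. Thus
$$n|\tilde{\mathbf Z}+V|^2\ge m+\tfrac12\sum c_k\delta_k^2-O_p(\sqrt m).$$

The sum $\sum c_k\delta_k^2$ has mean at least $m/(3\lambda)$ and second moment at most $m^2E\delta_1^4\le4m^2/\lambda^2$. By the Paley–Zygmund inequality, it is at least $m/(6\lambda)$ with probability at least $1/144$. Now $(m/\lambda)/\sqrt m=m^{3/2}/n\to\infty$, whereas $n|\mathbf Z^{(m)}|^2=m+O_p(\sqrt m)$. So (16) fails. $\square$

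**Proof of Proposition 6.3:** We use the change of measure familiar from converses to the channel coding theorem, as in Verdú and Han (1994).

The Walsh functions take the values $\pm1$, and the first $2^k$ of them span the step functions on $2^k$ equal bins. Choose an integer $p>10\alpha+3$ with $1-1/p>1/(2\alpha)$. Let $m$ be the largest power of 2 not exceeding $n^{1-1/p}$. The hypotheses of BZ then hold. We work along $n=\lambda^p$, with $\lambda$ a power of 2, so that $m=n/\lambda$.

Put $q=\lambda^5$ and $\tau^2=\lambda^3/n$. Let $\omega_1,\dots,\omega_q$ be independent fair signs, and let $f_\omega=\tau\omega_j$ on the $j$th of $q$ equal intervals. Since $q^{2\alpha}\tau^2\to0$, every $f_\omega$ lies in $S_\alpha(B)$ for large $n$.

A linear function of $\mathbf Z^{(m)}$ gives variables $y_j\sim N(\omega_j/\lambda,1)$, $j\le q$, independent given $\omega$. By Chebyshev's inequality,
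$$\Lambda(\omega,y):=\sum_{j\le q}\Big(\frac{\omega_jy_j}{\lambda}-\frac{y_j^2}{2\lambda^2}\Big)=\frac{\lambda^3}2+O_p(\lambda^{3/2}). \tag{18}$$
Suppose the proposition is false. Then (18) also holds for some randomized function $y^*$ of the bin averages.

Group adjacent bins into $m/2$ pairs. Add to the bin averages the *unordered* counts in each pair, and let $L$ be the log likelihood ratio of $f_\omega$ to $0$ for this observation. Since $\cosh t\le e^{t^2/2}$, the average of $e^{\Lambda(\omega,y)}$ over $\omega$ is at most 1 for each fixed $y$. Changing measure to $f=0$ gives $Ee^{\Lambda(\omega,y^*)-L}\le1$. By Markov's inequality,
$$L\ge\lambda^3/2-O_p(\lambda^{3/2}). \tag{19}$$

We now compute $L$ on the event (17). Let pair $i$ have counts $N,N'$, with total $n_i$, and averages $\bar Y,\bar Y'$. Put
$$\mu_i=\sqrt{n_i}\,f_\omega\ \text{ on that pair},\qquad \sigma_i=\frac{|N-N'|\,|\bar Y-\bar Y'|}{2\sqrt{n_i}} .$$
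Condition on $\omega$, on the unordered counts, and on the differences $\bar Y-\bar Y'$. These counts and differences have the same law under $f_\omega$ as under $0$. The pooled mean of a pair is independent of its difference given the counts, and the two orders of the counts remain equally likely. Therefore
$$\sqrt{n_i}\,(\bar Y+\bar Y')/2=\mu_i+w_i,\qquad w_i=G_i\pm\sigma_i,$$
with independent standard normal $G_i$ and independent fair signs. The density of $w_i$ is proportional to $e^{-w^2/2}\cosh(\sigma_iw)$, so
$$L=\sum_i\Big\{\frac{\mu_i^2}2+\mu_iw_i-\log\frac{\cosh(\sigma_i(w_i+\mu_i))}{\cosh(\sigma_iw_i)}\Big\}.$$

Suppose $\sigma_i,|\mu_i|\le1$, and expand the logarithm to second order in $\mu_i$. The linear term has mean zero by symmetry. The remainder is at least $\frac12\mu_i^2\sigma_i^2\operatorname{sech}^2(|G_i|+2)$. So the $i$th summand has conditional mean at most $\frac12\mu_i^2(1-c\sigma_i^2)$, for an absolute constant $c>0$. The logarithm is at most $|\mu_i|$ in absolute value, so the conditional variance is at most $6\mu_i^2$.

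Finally, $\sigma_i^2=(N-N')^2e_i^2/(4NN')$, where the $e_i$ are independent standard normal variables, independent of the counts. Binomial and normal tail bounds give $\max\sigma_i^2=O_p(\log^2n/\lambda)$. Also $\max\mu_i^2\le4\lambda\tau^2\to0$ on (17). Hence all $\sigma_i$ and $|\mu_i|$ are at most 1 with probability tending to one.

Moreover $n_i\sigma_i^2\ge(N-N')^2e_i^2/n_i$. Given the pair totals, these $m/2$ lower bounds are independent, with mean 1 and second moment at most 9. So $\sum\mu_i^2\sigma_i^2\ge\tau^2m/4=\lambda^2/4$ with probability tending to one. Since $\sum\mu_i^2=n\tau^2=\lambda^3$,
$$L\le\lambda^3/2-c\lambda^2/8+O_p(\lambda^{3/2}).$$
This contradicts (19). $\square$
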